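# Exponential Accuracy for Coarse Quantization of Finite Frame Expansions with Sobolev Duals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krahmer, Saab, and Ward proved that Sigma-Delta quantization of $N$ frame coefficients of a signal in $\mathbb R^d$, followed by Sobolev dual reconstruction, has error $O(e^{-c\sqrt\lambda})$, $\lambda=N/d$, for Sobolev self-dual frames and for harmonic frames. We show that the same families of frames and duals give exponential accuracy, provided that the feedback filter of the greedy quantizer may depend on the time index and on the frame. For a Sobolev self-dual frame of suitable order, an alphabet of $2K$ levels with spacing $\delta$, and all signals of norm at most $\delta(K-\frac12)$, the error is at most $CK\delta\sqrt d\,(2K)^{-c\lambda}$ with absolute constants. The exponent is optimal up to the value of $c$, jointly in $\lambda$ and $K$. For harmonic frames and signals of norm at most $\mu<\delta(K-\frac12)$, the error is at most $3\delta\sqrt d\,\gamma^{1-c\lambda}$, where $\gamma=2K-2\mu/\delta$ and $c$ is again absolute.

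## I. Introduction

Frame quantization represents a vector $x\in\mathbb R^d$ by $N$ symbols from a finite alphabet. The encoder computes $y=Ex$ for a matrix $E\in\mathbb R^{N\times d}$ of rank $d$ and converts $y$ into a vector $q$ of symbols. The decoder returns $Fq$, where $F$ is a left inverse of $E$. The basic question is how fast the error can decay with the oversampling rate $\lambda=N/d$. With $2K$ symbols there are at most $(2K)^N$ outputs, so by a comparison of volumes the worst-case error on a ball of radius $\mu$ is at least
$$\mu\,(2K)^{-\lambda}.\tag{1}$$

### A. ΣΔ quantization of bandlimited functions

Rounding each coefficient separately cannot do better than order $\lambda^{-1}$ [1]. Sigma-Delta (ΣΔ) schemes improve on this by feeding earlier rounding errors back into the input. For bandlimited functions, Daubechies and DeVore [2] obtained error $O(\lambda^{-r})$ with schemes of order $r$. Güntürk [3] reached exponential accuracy with a greedy rule, sparse feedback filters, and an order proportional to $\lambda$. Deift et al. [4] optimized these filters.

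### B. ΣΔ quantization of finite frame expansions

The finite-dimensional theory begins with Benedetto et al. [5]. Error $O(\lambda^{-r})$ was obtained for special tight frames by Bodmann et al. [6], and for sampled frame paths by Blum et al. [7], who introduced Sobolev duals.

Krahmer, Saab, and Ward [8] combined these duals with the filters of [3], [4]. They constructed tight frames whose canonical and Sobolev duals coincide. For these *Sobolev self-dual frames* they proved the bound $Ce^{-c\sqrt\lambda}$ when $\lambda\gtrsim(\log d)^2$ [8, Thm. 9], with constants depending on the alphabet and on the signal amplitude. They also proved this rate for harmonic frames, with constants depending on $d$ [8, Thm. 18]. Their experiments showed root-exponential decay, which they took as evidence against exponential bounds in this framework. The rate was extended to sub-Gaussian frames in [9]; see also the survey [10].

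### C. Exponential accuracy

Later work reached exponential accuracy by changing the decoder. Iwen and Saab [11] compress the ΣΔ output and obtain an error exponentially small in the number of stored bits. Chou and Güntürk [12], [13] pair beta encoders with beta duals and nearly attain (1) for Gaussian, Fourier, and other classical frames. For Sobolev dual reconstruction with the frames of [8] in a fixed dimension, we know of no published bound better than root-exponential.

In this note we keep the frames and duals of [8], as well as the greedy recursion, and we let the feedback filter vary with time. For Sobolev self-dual frames of suitable order we prove
$$\|x-E^*q\|_2\le CK\delta\sqrt d\,(2K)^{-c\lambda}\qquad\text{whenever }\|x\|_2\le\delta(K-\tfrac12),$$
where $\delta$ is the step size and $C,c$ are absolute (Theorem 12). Compared with [8, Thm. 9], the exponent $\sqrt\lambda$ becomes $\lambda\log(2K)$, which by (1) is the best possible order. The constants no longer depend on the amplitude, and the bound is dimension-free as soon as $\lambda\gtrsim\log d$. For harmonic frames and amplitudes below full scale, we obtain an exponential rate that does not depend on $d$ (Theorem 16).

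We do not optimize $c$, and for small alphabets beta duals give a much better constant. When $\lambda$ and $(\log K)/d$ are both large and $\|x\|_2\le K\delta/2$, our exponent approaches the one in (1) (Theorem 11).

*Remark 1.* For a fixed alphabet and amplitude, the bound in [8] is essentially the product of two factors: $(Cr)^r$ from the quantizer and $(C(r+d)/N)^r$ from the frame. This product already gives an exponential rate when $\lambda\le d$; compare [8, Remark 10]. When $r>d$, both factors contribute $r^r$, and this produces the square root. We replace the first factor by $(C\min(r,d))^r$. We use the fact that the $r$-th difference of every vector in the row space of the dual has at most $d$ sign changes. The resulting estimate is a discrete inequality of Landau–Kolmogorov type, in the spirit of Olovyanishnikov's inequality for multiply monotone functions [14].

### D. Organization of the paper

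Section II reduces the design of the quantizer to an inequality for the row space of the dual. Section III proves this inequality and selects the order. Sections IV and V treat Sobolev self-dual frames and harmonic frames.

## II. Preliminaries

### A. Finite frames and Sobolev duals

A *frame* is a matrix $E\in\mathbb R^{N\times d}$ of rank $d$, with rows $e_1,\dots,e_N$. It is *tight with bound* $\Lambda$ if $E^*E=\Lambda I$. Write $(\Delta w)_n=w_n-w_{n-1}$, and let $D$ be the $N\times N$ matrix of $\Delta$ with $w_0=0$. Then $(D^{-r})_{ij}=p_r(i-j)$, where
$$p_r(s)=\binom{s+r-1}{r-1}\quad(s\ge0),\qquad p_r(s)=0\quad(s<0).$$
On sequences supported in $s\geq0$, convolution with $p_r$ inverts $\Delta^r$.

The $r$-th-order *Sobolev dual* [7] of $E$ is the left inverse $F=(D^{-r}E)^\dagger D^{-r}$. Since $FD^r=(D^{-r}E)^\dagger$, the map $(D^*)^r$ takes the row space of $F$ onto the range of $D^{-r}E$. Set
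$$\omega_r(E)=\max_{x\ne0}\frac{\|Ex\|_2}{\|D^{-r}Ex\|_2}.$$
We always have $\omega_r(E)\le2^r$. If $E$ is tight with bound $\Lambda$, then
$$\|FD^r\|_{2\to2}=\Lambda^{-1/2}\omega_r(E).\tag{2}$$
Sign changes of a sequence are counted after deleting its zero terms.

### B. ΣΔ quantization with time-dependent filters

Fix an integer $K\geq1$ and $\delta>0$. Let $Q$ round to the nearest element of $\mathcal A_K^\delta=\{\pm(j-\frac12)\delta:1\le j\le K\}$, so that $|w-Q(w)|\le\delta/2$ for $|w|\le K\delta$. Given a strictly lower triangular matrix $A$, define $q=Q^A(y)$ by
$$q_n=Q\big(y_n+(Av)_n\big),\qquad v_n=y_n+(Av)_n-q_n,\qquad n=1,\dots,N.\tag{3}$$
The schemes of [3], [4], [8] have this form with $A$ Toeplitz. General feedback matrices appear in [15], [12]. The scheme is causal, and $A$ will never depend on the input.

**Definition 2.** Two nonnegative summable sequences $a=(a_t)_{t\ge1}$ and $b=(b_s)_{s\ge0}$ form a *dominating pair of order $r$* for $F\in\mathbb R^{d\times N}$ if
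$$|f_n|\le\sum_{t\ge1}a_t|f_{n+t}|+\sum_{s\ge0}b_s|g_{n+s}|,\qquad g=(D^*)^rf,\tag{4}$$
for every $f$ in the row space of $F$ and every $1\le n\le N$. Here $f$ and $g$ are extended by zero beyond $N$.

For $r=1$ we have $f_n=f_{n+1}+g_n$, so the pair whose only nonzero terms are $a_1=b_0=1$ dominates every $F$. We call it the *first-order pair*.

**Proposition 3.** *If $(a,b)$ is a dominating pair of order $r$ for $F$, there is a strictly lower triangular $A$ such that, whenever $\|y\|_\infty\le\delta(K-\frac12\|a\|_1)$, the scheme (3) satisfies $\|v\|_\infty\le\delta/2$ and*
$$\|F(y-Q^A(y))\|_2\le\frac\delta2\sqrt N\,\|b\|_1\,\|FD^r\|_{2\to2}.$$

*Proof:* Fix $n$ and map the row space of $F$ into $\ell_1$ by $f\mapsto\big((a_tf_{n+t})_t,(b_sg_{n+s})_s\big)$. By (4), $f_n$ is a well-defined linear functional of norm at most one on the image. The Hahn–Banach theorem gives numbers with $|A_{n+t,n}|\le a_t$ and $|B_{n+s,n}|\le b_s$ such that
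$$f_n=\sum_{t=1}^{N-n}A_{n+t,n}f_{n+t}+\sum_{s=0}^{N-n}B_{n+s,n}g_{n+s}$$
for all $f$ in the row space. Setting the other entries of $A$ and $B$ to zero, we obtain $F(I-A)=FD^rB$.

The sequences $a$ and $b$ do not depend on $n$. Hence the *rows* of $A$ and $B$ have $\ell_1$ norms at most $\|a\|_1$ and $\|b\|_1$. By induction on $n$, $|y_n+(Av)_n|\le K\delta$ and $|v_n|\le\delta/2$. Finally, $F(y-q)=F(I-A)v=FD^rBv$, and $\|Bv\|_\infty\le\|b\|_1\delta/2$. ∎

Each column of $A$ can be found from $d$ linear equations with box constraints.

## III. Construction of the filters

Throughout this section, $\gamma>1$, $L=\log\gamma$, and
$$\epsilon_k=\max\Big\{\frac{L}{48k},\ \gamma^{1/k}-2\Big\},\qquad k\ge1.$$

### A. Polynomials with prescribed zeros

The next lemma uses the nodes $1+\sigma i^2$ of [3]. As in beta encoding [12], zeros are allowed inside the unit disc. The comparison by Descartes' rule is a standard device for Müntz polynomials [16, Ch. 3].

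**Lemma 4.** *Let $k\ge1$ and $\rho=1/(1+\epsilon_k)$. There is a finitely supported nonnegative sequence $(\alpha_t)_{t\ge1}$ with $\|\alpha\|_1\le\gamma$ and the following property. For any $z_1,\dots,z_k\in[\rho,1]$ there is a polynomial $P(z)=1+\sum_{t\ge1}P_tz^t$ such that*

*(i) its positive zeros, counted with multiplicity, are exactly $z_1,\dots,z_k$,*

*(ii) $0\le P\le1$ on $[0,\rho]$,*

*(iii) $|P_t|\le\alpha_t$ for all $t\ge1$.*

*Proof:* Fix an integer $\sigma\ge1$ and put $t_i=1+\sigma i^2$ for $0\le i<k$. By Descartes' rule, a nonzero polynomial with at most $j$ terms has at most $j-1$ positive zeros, counted with multiplicity. If it has $j-1$, then it has $j$ terms and their signs alternate.

It follows that for any positive $z_1,\dots,z_k$ there is a unique polynomial
$$P(z)=1-\sum_{i=0}^{k-1}c_iz^{t_i}$$
with these zeros. It has no other positive zeros, and $(-1)^ic_i>0$. By Rolle's theorem, $P'$ has $k-1$ zeros in $[\min z_j,\max z_j]$, and so it has no other positive zeros. Thus $P$ decreases from $1$ to $0$ on $[0,\min z_j]$.

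We claim that decreasing one zero increases every $|c_i|$. Let $\widetilde P$ result from replacing a zero $\zeta$ by $\widetilde\zeta\in(0,\zeta)$, and let $W(z)=\prod(1-z/z_j)$, the product being over the other $k-1$ zeros. The polynomial $R=P-\widetilde P$ has at most $k$ terms and is divisible by $W$. Moreover, $(R/W)(\widetilde\zeta)=(P/W)(\widetilde\zeta)>0$. Descartes' rule shows that $R/W>0$ on $(0,\infty)$ and that the $k$ coefficients of $R$ alternate, beginning with a positive one. So $(-1)^i(\widetilde c_i-c_i)>0$, which proves the claim.

Let $c_i^0$ be the coefficients when all zeros equal $1$. When all zeros equal $e^{-\eta}$, the coefficients are $c_i^0e^{\eta t_i}$. The claim therefore gives
$$|c_i|\le|c_i^0|e^{\eta t_i}\qquad\text{if all }z_j\ge e^{-\eta}.$$
By Lagrange interpolation, $c_i^0=\prod_{j\ne i}t_j/(t_j-t_i)$. Thus
$$c_0^0=\prod_{j=1}^{k-1}\Big(1+\frac1{\sigma j^2}\Big)\le e^{\pi^2/(6\sigma)},$$
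and for $i\ge1$,
$$|c_i^0|\le\frac{c_0^0}{\sigma i^2}\prod_{\substack{1\le j<k\\ j\ne i}}\frac{j^2}{|j^2-i^2|}
=\frac{2c_0^0}{\sigma i^2}\,\frac{((k-1)!)^2}{(k-1-i)!\,(k-1+i)!}
\le\frac{2c_0^0}{\sigma i^2}e^{-i^2/(2k)}.$$
In the last step, the quotient of factorials equals $\prod_{j=1}^i\big(1-\frac{i}{k-1+j}\big)$. For $\eta=1/(2\sigma k)$ we conclude that
$$\sum_i|c_i^0|e^{\eta t_i}\le e^\eta c_0^0\Big(1+\frac{\pi^2}{3\sigma}\Big)\le e^{5.5/\sigma}.\tag{5}$$

It remains to choose the parameters. If $\epsilon_k=\gamma^{1/k}-2$, simply take $P(z)=\prod_j(1-z/z_j)$. Its coefficients are bounded in modulus by those of $(1+z/\rho)^k$, which sum to $\gamma$.

Otherwise $\epsilon_k=L/(48k)>e^{L/k}-2$, which forces $L<k$. If $L\le6$, use (5) with $\sigma=\lceil6/L\rceil\le12/L$. Then $e^{5.5/\sigma}\le\gamma$ and $\eta\ge\epsilon_k$. If $L>6$, put $J=\lfloor L/6\rfloor\in[L/12,k]$ and split the zeros into $J$ groups of fixed sizes at most $2k/J$. Apply the construction with $\sigma=1$ to each group and multiply the results. The product of the coefficient majorants has sum at most $(1+e^{5.5})^J\le\gamma$, and each group has $\eta\ge J/(4k)\ge\epsilon_k$. In both cases $e^{-\eta}\le\rho$, as required. ∎

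### B. An inequality for sequences with few sign changes

The following positivity property turns these polynomials into filters without increasing their $\ell_1$ norm.

**Lemma 5.** *Let $r\ge2$ and $\theta(s)=s/(s+r-1)$. For each $j\ge1$ there is a nonnegative sequence $\pi^{(j)}$, supported in $t\ge1$, with $\|\pi^{(j)}\|_1\le1$ and*
$$\theta(s)^jp_r(s)=\sum_{t\ge1}\pi^{(j)}_t\,p_r(s-t)\qquad(s\ge0).\tag{6}$$

*Proof:* For $j=1$ we have $\theta(s)p_r(s)=p_r(s-1)$. For the inductive step, fix $t\ge1$, and let $\phi(s)=\theta(s)p_r(s-t)$ for $s\ge t$ and $\phi(s)=0$ otherwise. Since $\phi=p_r*\Delta^r\phi$, it suffices to show $\Delta^r\phi\ge0$. This is clear at $s\le t$.

Let $\widetilde p(s)=(s+1)\cdots(s+r-1)/(r-1)!$. For integers $s\ge t+1-r$,
$$\phi(s)=\frac{s\,\widetilde p(s-t)}{s+r-1}=U(s)+\frac{\beta}{s+r-1},\qquad\beta=(1-r)\,\widetilde p(1-r-t),$$
where $U$ is a polynomial of degree $r-1$. The sign of $\beta$ is $(-1)^r$. Hence, for $s\ge t+1$,
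$$(\Delta^r\phi)(s)=\frac{(-1)^r\beta\,r!}{(s+r-1)(s+r-2)\cdots(s-1)}>0.$$
This proves (6) with nonnegative coefficients. To bound their sum, divide (6) by $p_r(s)$ and let $s\to\infty$. For each $t$ we have $p_r(s-t)/p_r(s)\to1$, so Fatou's lemma gives $\|\pi^{(j)}\|_1\le1$. ∎

Part (i) of the next proposition is a version of the filter bound of [3], [4]. Part (ii) is the main new estimate.

**Proposition 6.** *Let $F\in\mathbb R^{d\times N}$.*

*(i) For every $r\ge1$, $F$ has a dominating pair of order $r$ with $\|a\|_1\le\gamma$ and $\|b\|_1\le\gamma\epsilon_r^{-r}$.*

*(ii) Let $r\ge2$, and suppose that $(D^*)^rf$ has at most $k-1$ sign changes for every $f$ in the row space of $F$. Then $F$ has a dominating pair of order $r$ with*
$$\|a\|_1\le\gamma,\qquad\|b\|_1=\binom{\ell+r}{r},\qquad\ell=\Big\lfloor\frac{r-1}{\epsilon_k}\Big\rfloor.$$

*Proof:* If $g=(D^*)^rf$, then $f_n=\sum_{s\ge0}p_r(s)g_{n+s}$. So for any sequence $(h_t)_{t\ge0}$ with $h_0=1$,
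$$f_n+\sum_{t\ge1}h_tf_{n+t}=\sum_{s\ge0}G_sg_{n+s},\qquad G=p_r*h.\tag{7}$$

(i) Apply Lemma 4 with $k=r$ and all zeros equal to $\rho$. Put $h(z)=P(\rho z)$, identifying sequences with their generating functions. Then $G(z)=h(z)/(1-z)^r$ is a polynomial. Expansion in powers of $1/z$ gives $G_s=(-1)^r\sum_th_tp_r(t-r-s)$. Therefore
$$\|G\|_1\le\sum_{t\ge r}\binom tr|h_t|\le\epsilon_r^{-r}\sum_{t\ge r}(1+\epsilon_r)^t|h_t|\le\gamma\epsilon_r^{-r}.$$
By (7), we may take $a_t=|h_t|$ and $b_s=|G_s|$.

(ii) Take $\rho$ and $\alpha$ from Lemma 4, and set
$$a=\sum_j\alpha_j\pi^{(j)},\qquad b_s=p_r(s)\ \ (0\le s\le\ell),\qquad b_s=0\ \ (s>\ell).$$
These sequences have the stated norms. Note that $\theta$ is strictly increasing, that $\theta<1$, and that an integer $s\ge0$ satisfies $\theta(s)\le\rho$ exactly when $s\le\ell$.

Fix $f$ and $n$. Replacing $f$ by $-f$ if necessary, assume $f_n\ge0$. Consider the nonzero terms of $(g_{n+s})_{s>\ell}$, and choose zeros as follows. If the first term is positive, place a zero at $\rho$. Whenever two consecutive terms, with indices $s<s'$, have opposite signs, place a zero in $(\theta(s),\theta(s'))$. This uses at most $k$ distinct points of $[\rho,1)$. Place the remaining zeros at $1$.

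The polynomial $P$ of Lemma 4 then satisfies
$$0\le P(\theta(s))\le1\quad(s\le\ell),\qquad P(\theta(s))\,g_{n+s}\le0\quad(s>\ell).$$
Put $h_0=1$ and $h_t=\sum_jP_j\pi_t^{(j)}$ for $t\ge1$, so that $|h_t|\le a_t$. Lemma 5 gives $G_s=p_r(s)P(\theta(s))$. The terms with $s>\ell$ on the right of (7) are therefore nonpositive, and the others are at most $b_s|g_{n+s}|$. This proves (4). Although $P$ depends on $f$ and $n$, the pair $(a,b)$ does not. ∎

### C. Choice of the order

**Lemma 7.** *Let $k\in\{d,d+1\}$ and $C_0\ge1$. Suppose that for each $r\ge1$ we are given a frame $E_r\in\mathbb R^{N\times d}$ such that, with $\omega_r=\omega_r(E_r)$,*

*(a) every vector in the range of $D^{-r}E_r$ has at most $k-1$ sign changes,*

*(b) $\omega_r\le\big(C_0(r+d)/N\big)^r$,*

*(c) $\omega_r\le e^{10N}(N/r)^{N-3d}$ if $r\ge N\ge2d$.*

*Then for some $r$, the $r$-th-order Sobolev dual of $E_r$ has a dominating pair of order $r$ with $\|a\|_1\le\gamma$ and*
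$$\omega_r\|b\|_1\le6\gamma^{1-c\lambda},\qquad c=\frac1{3300\,C_0}.\tag{8}$$
*If in addition $0<\kappa\le\frac14$, $\lambda\ge3/\kappa$, and $\gamma\ge(2e^{12}/\kappa)^{k/\kappa}$, one can achieve*
$$\omega_r\|b\|_1\le\gamma^{-(1-3\kappa)N/k}.\tag{9}$$

*Proof:* By (a), Proposition 6(ii) applies for every $r\ge2$.

We begin with (9). The assumptions give $\epsilon_k\ge\gamma^{1/k}/2\ge1/\kappa$. Put $r=\lceil\kappa\epsilon_kN\rceil$ and $\tau=r/N$, so that $\tau\ge\kappa\gamma^{1/k}/2\ge1$. In Proposition 6(ii) we have $\ell\le\kappa N\le r$, and hence
$$\|b\|_1\le\frac{(2r)^\ell}{\ell!}\le e^{2N}\tau^{\kappa N}.$$
Using (c) and $3d\le\kappa N$, we find
$$\omega_r\|b\|_1\le e^{12N}\tau^{-(1-2\kappa)N}\le\Big(\frac{2e^{12}}\kappa\Big)^N\gamma^{-(1-2\kappa)N/k}\le\gamma^{-(1-3\kappa)N/k}.$$

We turn to (8). If $\lambda<12$ or $c\lambda L<1$, the right side of (8) exceeds $2$, and the first-order pair suffices. If $\lambda\ge12$ and $L\ge57k$, then (9) applies with $\kappa=\frac14$ and gives the stronger bound $\gamma^{-\lambda/8}$.

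In the remaining case, $L<57k$ and $r=\lfloor c\lambda L\rfloor\ge1$. If $r\le k$, Proposition 6(i) gives $\|b\|_1\le\gamma(48r/L)^r$. If $r>k$, part (ii) gives
$$\|b\|_1\le\big(e(1+48k/L)\big)^r\le(300k/L)^r.$$
Since $(r+d)\min(r,k)\le2rk\le4rd$, in both cases (b) yields
$$\omega_r\|b\|_1\le\gamma\Big(\frac{1200\,C_0r}{\lambda L}\Big)^r\le\gamma e^{-r}\le e\,\gamma^{1-c\lambda}.$$
This proves (8). ∎

## IV. Sobolev self-dual frames

The *Sobolev self-dual frame of order $r$* is the matrix $E_r$ whose columns are the left singular vectors of $D^r$ for its $d$ smallest singular values. It is tight with bound $1$, and its canonical dual $E_r^*$ is also its $r$-th-order Sobolev dual [8, Thm. 8]. We verify the hypotheses of Lemma 7 for these frames.

### A. Sign changes and singular values

We use the following classical theorem; see [17] or [18, Ch. 5].

**Theorem 8 (Gantmacher–Krein).** *Let $T$ be a nonsingular square matrix with positive entries and nonnegative minors. Then its eigenvalues are positive and simple. Every linear combination of the eigenvectors for its $d$ largest eigenvalues has at most $d-1$ sign changes.*

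Large alphabets call for orders $r\ge N$, for which we need a further estimate.

**Lemma 9.** *Let $r\ge N\ge2d$, and let $y\in\mathbb R^N$ have at most $d$ sign changes. Then*
$$\max_{n\le d+1}|y_n|\le e^{7N}(N/r)^{N-3d}\,\|D^{-r}y\|_2.$$

*Proof:* Put $\tau=r/N$, and let $m\le d$ be the number of sign changes. Choose distinct half-integers $s_1,\dots,s_m\in[1,N]$ and a sign so that $R(n)=\pm\prod_i(n-s_i)$ satisfies $R(n)y_n\ge0$ for all $n$. The $j$-th closest half-integer to an integer is at distance at least $j/4$, so
$$m!/4^m\le|R(n)|\le N^m\qquad(1\le n\le N).$$

Set $\phi_n=p_{r-m}(N-n)R(n)$ and $\psi=(D^*)^r\phi$. For integers $s\ge m+1-r$, the function $p_{r-m}(s)R(N-s)$ agrees with a polynomial of degree $r-1$. Hence $\psi_{N-s}=0$ for $s>m$. Since $p_{r-m}(j)\le r^j/j!$ for $0\le j\le m$,
$$\|\psi\|_1\le N^m\sum_{s=0}^m\sum_{i=0}^s\binom ri\frac{r^{s-i}}{(s-i)!}\le N^m\sum_{s=0}^m\frac{(2r)^s}{s!}\le N^m\tau^me^{2N}.$$
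On the other hand, $r-m\ge r/2$ gives $p_{r-m}(N-n)\ge(\tau/2)^{N-n}$. So for $n\le d+1$,
$$|\phi_n|\ge2^{-N}\tau^{N-d-1}\,m!/4^m.$$
All products $\phi_jy_j$ are nonnegative, and therefore
$$|\phi_n||y_n|\le\langle\phi,y\rangle=\langle\psi,D^{-r}y\rangle\le\|\psi\|_1\|D^{-r}y\|_2.$$
The claim follows from $(4N)^m/m!\le e^{4N}$ and $m+d+1\le3d$. ∎

**Proposition 10.** *The Sobolev self-dual frames satisfy (a)–(c) of Lemma 7 with $k=d$ and $C_0=8$.*

*Proof:* (a) The range of $D^{-r}E_r$ is spanned by the eigenvectors of $T=D^{-r}(D^{-r})^*$ for its $d$ largest eigenvalues. The matrix $D^{-1}$ is a product of elementary bidiagonal matrices, each of which adds one coordinate to the next and has nonnegative minors. By the Cauchy–Binet formula, $T$ has nonnegative minors. It is nonsingular and has positive entries, so Theorem 8 applies.

(b) For $N>4(r+d)$, it is shown in [8, Thm. 8(iii)] that
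$$\|E_r^*D^r\|_{2\to2}\le\Big(2\cos\frac{(N-d-2r+1)\pi}{2N+1}\Big)^r\le\Big(\frac{\pi(d+2r)}N\Big)^r.$$
By (2), this implies (b). For $N\le4(r+d)$, use $\omega_r\le2^r$.

(c) By the Courant–Fischer theorem, $E_r$ minimizes $\omega_r$ among all $N\times d$ frames. Compare it with a frame whose range consists of the vectors supported in $\{1,\dots,d\}$. Such vectors have fewer than $d$ sign changes and satisfy $\|y\|_2\le e^N\max_{n\le d}|y_n|$. Lemma 9 now gives (c). ∎

### B. Exponential accuracy

We first treat arbitrary bounded inputs, which need not lie in the range of the frame. Put $C_1=1/26400$.

**Theorem 11.** *Let $N\ge d\ge1$, $0<\mu<\delta(K-\frac12)$, and $\gamma=2K-2\mu/\delta$. There are an order $r$ and a scheme (3) such that, for all $y$ with $\|y\|_\infty\le\mu$, one has $\|v\|_\infty\le\delta/2$ and*
$$\|E_r^*(y-Q^A(y))\|_2\le3\delta\sqrt N\,\gamma^{1-C_1\lambda}.$$
*If $0<\kappa\le\frac14$, $\lambda\ge3/\kappa$, and $\gamma\ge(2e^{12}/\kappa)^{d/\kappa}$, they can be chosen so that the error is at most $\frac\delta2\sqrt N\,\gamma^{-(1-3\kappa)\lambda}$.*

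*Proof:* We have $\gamma>1$ and $\mu=\delta(K-\gamma/2)$. Proposition 10 and Lemma 7 provide a dominating pair satisfying (8), or (9) under the additional assumptions. Apply Proposition 3 and (2) with $\Lambda=1$. ∎

For frame expansions, the dependence on $\mu$ can be removed. This gives our main result.

**Theorem 12.** *There are absolute constants $C_2,C_3>0$ with the following property. For all $N\ge d\ge1$ and every alphabet $\mathcal A_K^\delta$, there are a Sobolev self-dual frame $E=E_r$ and a scheme (3), in general time-dependent, such that*
$$\|x-E^*Q^A(Ex)\|_2\le C_2K\delta\sqrt d\,(2K)^{-C_3\lambda}$$
*for all $x$ with $\|x\|_2\le\delta(K-\frac12)$. In particular, the error is at most $C_2K\delta(2K)^{-C_3\lambda/2}$ when $\lambda\ge\log d/(C_3\log(2K))$.*

*Proof:* Put $\gamma=(2K)^{1/8}$ and $\xi=6\gamma^{1-C_1\lambda}$.

Suppose first that $\xi>3/8$. Take $E=E_1$ and the first-order pair. Since $\|Ex\|_\infty\le\|x\|_2$, Proposition 3 bounds the error by $\delta\sqrt N\le\frac83\xi\delta\sqrt N$.

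Now suppose that $\xi\le3/8$. Take $r$ and $(a,b)$ from Lemma 7, so that $\|a\|_1\le\gamma$ and $\omega_r\|b\|_1\le\xi$. We claim that the rows of $E=E_r$ satisfy
$$\|e_n\|_2\le\frac{2K-\gamma}{2K-1}=1-\frac1{1+\gamma+\dots+\gamma^7}.\tag{10}$$
Assume that $\nu=\|e_n\|_2$ violates (10). The arithmetic–geometric mean inequality gives $1-\nu<1/(8\gamma^2)$. Thus $\nu>7/8$ and $\gamma\sqrt{1-\nu^2}<1/2$.

The vector $f=Ee_n/\nu$ lies in the row space of $E^*$, has norm one, and satisfies $f_n=\nu$. Its other entries are at most $\sqrt{1-\nu^2}$ in modulus, and $\|(D^*)^rf\|_\infty\le\omega_r$. So (4) gives
$$\nu\le\gamma\sqrt{1-\nu^2}+\xi<\tfrac78,$$
a contradiction.

By (10), $\|Ex\|_\infty\le\delta(K-\gamma/2)$, and Proposition 3 bounds the error by $\frac12\xi\delta\sqrt N$.

In both cases the error is at most
$$16\,\delta\sqrt N\,\gamma^{1-C_1\lambda}\le32K\delta\sqrt{d\lambda}\,(2K)^{-C_1\lambda/8}.$$
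Since $\sqrt\lambda\,2^{-C_1\lambda/16}$ is bounded, the theorem follows with $C_3=C_1/16$. ∎

*Remark 13.* By (1), Theorem 12 cannot hold with $C_3>1$. Taking $\mu=K\delta/2$ in the second part of Theorem 11 gives $\gamma=K$. The ratio of its exponent to the optimal exponent $\lambda\log(2K)$ is then arbitrarily close to one when $\lambda$ and $(\log K)/d$ are large.

*Remark 14.* The schemes of Theorem 11 can be taken to obey a state bound of the form used in [8]: the solution of $D^ru=y-q$ satisfies $\|u\|_\infty\le\delta(Cr)^r$. In this remark, constants depend only on $\gamma$. When the first-order pair or Proposition 6(i) is used, let $I-A$ be convolution with $1-z$ or with $h$, respectively. The scheme is then time-invariant, with $u=v$ or $u=G*v$. When Proposition 6(ii) is used, the order chosen in Lemma 7 satisfies $N\le C'r^2$, and so $\|u\|_\infty\le\gamma\delta\binom{N+r}r\le\delta(Cr)^r$. The gain in accuracy comes from steering $u$ close to the kernel of $FD^r$.

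## V. Bounds for harmonic frames

Let $N>d$ and $m=\lfloor d/2\rfloor$. The *harmonic frame* $E$ has the columns $\sqrt{2/d}\cos(2\pi jn/N)$ and $\sqrt{2/d}\sin(2\pi jn/N)$, where $1\le j\le m$ and $n=1,\dots,N$. For odd $d$ it also has the constant column $1/\sqrt d$. Its rows have norm one, and it is tight with bound $\lambda$. To obtain absolute constants, we estimate $\omega_r(E)$ with a test vector, in place of the Riemann sums used in [7], [8].

**Lemma 15.** *The frames $E_r=E$ satisfy (a)–(c) of Lemma 7 with $k=d+1$ and $C_0=19000$.*

*Proof:* Let $y=Ex$, extended $N$-periodically. Norms are taken over one period.

(a) A nonzero trigonometric polynomial of degree at most $m$ has at most $2m$ zeros in a period. So $(y_1,\dots,y_N)$ has at most $d$ sign changes. Applying $D^{-1}$ cannot increase their number. Indeed, if the partial sums alternate in sign at $n_0<\dots<n_j$, then so do the sums over the blocks $(0,n_0],(n_0,n_1],\dots,(n_{j-1},n_j]$.

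(b) If $N<26(r+d)$, use $\omega_r\le2^r$. Otherwise put
$$\ell=\Big\lfloor\frac N{26(r+d)}\Big\rfloor\ge\frac N{52(r+d)}.$$
Let $(Sy)_n=y_{n+1}$ and $T=S^\ell$. The range of $E$ is invariant under $S$. On this range, Parseval's identity gives $\|I-S\|\le\pi/\lambda\le1/(8\ell)$, and hence $\|I-T\|\le1/8$.

We first show that $y$ cannot be too concentrated on $\Gamma=\{N-r\ell+1,\dots,N\}$. Expand
$$I=\sum_{j=0}^{2r}\binom{2r}jT^j(I-T)^{2r-j}.$$
The terms with $j<r$ have total norm at most $4^r8^{-r-1}\le1/16$. The others form a combination of $T^r,\dots,T^{2r}$ whose coefficients have absolute sum at most $9^r$. Because $3r\ell\le N$, the sets $\Gamma+j\ell$, $r\le j\le2r$, are disjoint from $\Gamma$ modulo $N$. Consequently,
$$\|y|_\Gamma\|_2\le9^r\|y|_{\Gamma^c}\|_2+\tfrac1{16}\|y\|_2,$$
and so $\|y\|_2\le11^r\|y|_{\Gamma^c}\|_2$.

Next, define a sequence on $\mathbb Z$ by
$$\chi=\Big(\frac{I+S+\dots+S^{\ell-1}}\ell\Big)^r\mathbf 1_{(-\infty,N]}.$$
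It is nonnegative, equals $1$ for $n\le N-r\ell$, and vanishes for $n>N$. Also, $\|(I-S)^j\chi\|_\infty\le(2/\ell)^j$ for $0\le j\le r$. Let $\phi$ be the restriction of $\chi y$ to $\{1,\dots,N\}$. On this set, the discrete Leibniz rule gives
$$(D^*)^r\phi=\sum_{j=0}^r\binom rj\big((I-S)^j\chi\big)\big(S^j(I-S)^{r-j}y\big),$$
so $\|(D^*)^r\phi\|_2\le(3/\ell)^r\|y\|_2$. Therefore
$$121^{-r}\|y\|_2^2\le\langle\phi,y\rangle=\langle(D^*)^r\phi,D^{-r}y\rangle\le(3/\ell)^r\|y\|_2\|D^{-r}y\|_2.$$
Thus $\omega_r\le(363/\ell)^r$, which implies (b).

(c) Put $R(z)=\prod_{j=-m}^m(1-e^{2\pi ij/N}z)$ and $M=\max_{1\le n\le d+1}|y_n|$. The series $R(z)\sum_{n\ge0}y_{n+1}z^n$ is a polynomial of degree at most $2m$. Its coefficients have absolute sum at most $2^{2m+1}(2m+1)M$. For $n<N$, the coefficient of $z^n$ in $1/R$ has modulus at most $\binom{n+2m}{2m}\le2^{N-1+2m}$. Since $N\ge2d$, we get
$$\|y\|_2\le N^{3/2}4^NM\le e^{3N}M.$$
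Lemma 9 completes the proof. ∎

**Theorem 16.** *There is an absolute constant $C_4>0$ with the following property. Let $N>d$, $0<\mu<\delta(K-\frac12)$, and $\gamma=2K-2\mu/\delta$. Then there are an order $r$ and a scheme (3), in general time-dependent, such that the harmonic frame $E$ and its $r$-th-order Sobolev dual $F$ satisfy*
$$\|x-FQ^A(Ex)\|_2\le3\delta\sqrt d\,\gamma^{1-C_4\lambda}\qquad\text{whenever }\|x\|_2\le\mu.$$

*Proof:* The rows of $E$ have norm one, so $\|Ex\|_\infty\le\mu=\delta(K-\gamma/2)$. Lemmas 15 and 7 give a dominating pair satisfying (8), with $c=C_4=1/(3300\cdot19000)$. By Proposition 3 and (2) with $\Lambda=\lambda$, the error is at most
$$\frac\delta2\sqrt{N/\lambda}\;\omega_r\|b\|_1\le3\delta\sqrt d\,\gamma^{1-C_4\lambda},$$
as claimed. ∎
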